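# From Similarity Functions Back to Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum and Srebro (2008) showed that every large-margin kernel is an $(\epsilon,\gamma,\tau)$-good similarity function, and that the converse fails. We show that a converse does hold if a kernel is judged by the error of the support vector machine (SVM) instead of by its margin.

Over a finite instance space, and without seeing any data, we turn an arbitrary similarity function into a random positive definite kernel. With this kernel the hard-margin SVM reaches expected error $\epsilon+\delta$ from $\mathrm{poly}(1/\gamma,1/\tau,1/\delta)$ examples. The guarantee holds for every sufficiently unconcentrated distribution on which the similarity function is good in hinge loss. It holds for all distributions labeled by a target if the function is good for all of them. In that case, if the function is also symmetric, a deterministic kernel gives expected error at most $2/((1-\epsilon)\gamma(m+1))$ from $m$ examples.

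If examples carry random tags, and unlabeled examples enter the training set under a dummy label, then the SVM needs a number of true labels only logarithmic in $1/\tau$, as $L_1$ regularization does. Finally, we show that margins cannot explain these guarantees. There is a class that the SVM learns with one fixed kernel to expected error $O(1/m)$ under every distribution, although every data-independent kernel has margin $O(|X|^{-1/6})$ on it, even with a constant rate of margin violations. The kernels we construct are very ill-conditioned.

## 1 Introduction

The theory of learning with similarity functions (Balcan & Blum, 2006) replaces positive semidefiniteness and margins by a condition on average similarities. Balcan, Blum and Srebro (2008), whom we cite as BBS, refined this condition into one with three parameters: a loss $\epsilon$, a margin $\gamma$, and the probability $\tau$ of a set of reasonable points. They showed that it contains the large-margin condition. They also showed that it allows learning by an $L_1$-regularized rule, with a number of labels logarithmic in $1/\tau$, and that it can hold when no kernel has a useful margin.

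These results suggest that the SVM is limited both by its need for a positive semidefinite kernel and by its use of the $L_2$ norm. However, a lower bound on margins rules out only one way of analyzing the SVM. It leaves open whether some kernel lets the SVM itself do what the similarity-based learner does.

One can build a kernel from similarities to landmarks, but this kernel has to be rebuilt for each distribution, and its margin guarantee asks for a number of labels polynomial in $1/\tau$. We ask whether a kernel fixed in advance can replace a similarity function, and whether an SVM can share the logarithmic dependence on $1/\tau$. The answer to both questions is yes, in the following senses. Throughout, the instance space is finite, goodness is in hinge loss, and the SVM is the exact hard-margin separator through the origin.

First, we give a similarity-to-kernel translation that uses no data. Suppose the similarity function is symmetric and is good for the target under every distribution. Then a deterministic kernel achieves expected error at most $2/((1-\epsilon)\gamma(m+1))$ at every sample size $m$ (Theorem 7).

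For an arbitrary similarity function, a random kernel achieves expected error $\epsilon+\delta$ at a prescribed polynomial sample size (Theorem 8). Here it suffices that the function be good for the one distribution at hand, provided that distribution is sufficiently unconcentrated.

Second, we show that the saving in labels does not require $L_1$ regularization. We give the unlabeled examples the label $+1$, attach random tags that the kernel can read, and run the SVM on all the examples together. A number of true labels logarithmic in $1/\tau$ then suffices (Theorem 10). Using the unlabeled examples only to design the kernel can require $\Omega(1/\tau)$ labels (Theorem 13). The exponential gap in labels is therefore governed by which points may appear in the hypothesis.

Third, we show that no translation of this kind can work through margins or dimension. We exhibit, by the probabilistic method, a class with a similarity function whose parameters are independent of the domain size for all distributions at once. Yet every data-independent embedding of the class needs dimension $\Omega(|X|^{1/3})$ and has margin $O(|X|^{-1/6})$, even at a constant error rate (Theorem 12). The separation of BBS, by comparison, concerns a fixed distribution and hinge loss, and has $\tau$ of order $1/|C|$.

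The upper bounds rest on one observation. If the entries of a kernel are graded over widely separated scales, the optimality conditions of the SVM become triangular. The SVM then evaluates a feed-forward ReLU network whose neurons are the training examples. The weights of this network can be *any* pairwise function. The construction needs high numerical precision, and the polynomials in Theorems 8 and 10 are large, so we do not propose these kernels for practical use.

**Related work.** The usual ways of giving an indefinite similarity to an SVM modify its Gram matrix or treat similarities to landmarks as features (Luss & d'Aspremont, 2008; Chen et al., 2009). We know of no earlier data-independent conversion with a guarantee under the BBS condition.

Kamath, Montasser and Srebro (2020) bound the sample complexity of kernel learning from below by an approximate dimension for each fixed distribution. They leave the distribution-independent analogue open. Theorem 12 shows that this analogue fails for the minimum-norm separator. Their formal definition is more demanding, since it requires every empirical minimizer in a norm ball to succeed.

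Programming a standard learning rule to emulate another algorithm is in the spirit of work on gradient descent by Abbe and Sandon (2020) and Abbe et al. (2021). Auxiliary training points have been used to encode prior knowledge by Abu-Mostafa (1990) and Weston et al. (2006). We credit other ingredients where they are used.

**Structure of this paper:** Section 2 fixes notation, and Section 3 introduces layered kernels. Sections 4 and 5 give the translations for symmetric and for general similarity functions. Section 6 treats unlabeled data, and Section 7 contains the separation results.

## 2 Background and Notation

A learning problem is a distribution $P$ over labeled examples $(x,\ell)\in X\times\{-1,1\}$, where $X$ is finite. We write $D$ for its marginal on $X$, and call $D$ *$\alpha$-unconcentrated* if no point has mass above $\alpha$. The error of $g:X\to\mathbb R$ is $\Pr[\ell g(x)\le 0]$. A similarity function is any map $K:X\times X\to[-1,1]$. We write $[z]_+=\max(z,0)$, and take $\gamma,\tau,\delta\in(0,1]$.

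**Definition 1 (BBS, hinge loss)** *$K$ is $(\epsilon,\gamma,\tau)$-good for $P$ if there is a random indicator $R(x')$ with $\Pr[R(x')]\ge\tau$ such that*
$$g^*(x)=\frac1\gamma\,\mathbf E_{(x',\ell')\sim P}[\ell'K(x,x')\mid R(x')]$$
*satisfies $\mathbf E\big[[1-\ell g^*(x)]_+\big]\le\epsilon$.*

**Definition 2** *$K$ is $(\epsilon,\gamma,\tau)$-good for a target $f:X\to\{-1,1\}$ if it is $(\epsilon,\gamma,\tau)$-good for every distribution whose labels are given by $f$.*

We use $Q$ for a positive definite kernel on a finite set $Z$. Given a sample $S$ of labeled points $(z_i,\ell_i)$, the SVM returns the function $g_S$ of least norm satisfying $\ell_ig_S(z_i)\ge1$ for all $i$. Repeated examples are merged. If a point occurs with both labels, we charge the SVM an error of one. The solution has the form $g_S=\sum_i\alpha_i\ell_iQ(z_i,\cdot)$, where
$$\alpha_i\ge0,\qquad \ell_ig_S(z_i)\ge1,\qquad \ell_ig_S(z_i)=1\ \text{ whenever }\alpha_i>0. \tag{2.1}$$
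Multiplying $Q$ by a positive constant does not change $g_S$. Our kernels can therefore be normalized to take values in $[-1,1]$.

We use the leave-one-out argument of Vapnik and Chervonenkis (1974) in the following form.

**Lemma 3** *Suppose labels are given by a target $f$. Let $Y$ be the set of distinct points among $m+1$ independent draws from $D$. The expected error of the SVM on $m$ examples is at most*
$$\frac1{m+1}\,\mathbf E\,\big|\{x\in Y: f(x)\,g_{Y\setminus\{x\}}(x)\le0\}\big|.$$

**Proof:** Choose the test point uniformly among the $m+1$ draws. If it also occurs among the other draws, it is classified correctly by (2.1). Otherwise the training set is $Y$ with that point removed. ■

## 3 Layered Kernels

**Definition 4** *Let $\lambda:Z\to\{1,2,\dots\}$ assign a level to each point. Let $k:Z\times Z\to[-W,W]$, with $W\ge1$, be a weight function that vanishes unless $\lambda(z)<\lambda(z')$. The **layered kernel** with scale $M$ is*
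$$Q(z,z')=M^{\min(\lambda(z),\lambda(z'))}\big(\mathbf 1[z=z']+k(z,z')+k(z',z)\big).$$
*The **forward pass** on a sample consists of the activations $a_i$ and the function $G$ defined, in order of increasing level, by*
$$G(z)=\sum_ja_j\ell_j\,k(z_j,z),\qquad a_i=[1-\ell_iG(z_i)]_+. \tag{3.1}$$

There is no symmetry or definiteness requirement on $k$.

**Theorem 5** *Let $\zeta\in(0,1]$, let $\Delta=(1+W)^m$, and let $M\ge\max\{(W|Z|)^2,\,2\Delta^2/\zeta\}$. Then $Q$ is positive definite. Moreover, for every labeled sample $S$ of at most $m$ distinct points and every $z$ outside the sample,*
$$|g_S(z)-G(z)|\le\zeta.$$

**Proof:** Divide $Q(z,z')$ by $\sqrt{Q(z,z)Q(z',z')}$. The resulting matrix has unit diagonal, and its other entries have magnitude at most $W/\sqrt M\le1/|Z|$. It is symmetric and strictly diagonally dominant, so $Q$ is positive definite.

Order the sample by level and put $b_j=\alpha_jM^{\lambda(z_j)}$. For every $z$,
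$$g_S(z)=\sum_jb_j\ell_j\mathbf 1[z=z_j]+\sum_jb_j\ell_jk(z_j,z)+e(z),$$
where $e(z)$ collects the terms from levels above that of $z$. These terms carry a factor of at most $1/M$, so $|e(z)|\le e_0:=W\|b\|_1/M$. The conditions (2.1) now read
$$b_i=\Big[1-\ell_i\sum_{j<i}b_j\ell_jk(z_j,z_i)-\ell_ie(z_i)\Big]_+. \tag{3.2}$$

By induction, any sequence of at most $m$ nonnegative numbers with $u_i\le c+W\sum_{j<i}u_j$ satisfies $W\sum_iu_i\le c(\Delta-1)$. Applying this to $b$, with $c=1+e_0$, gives $Me_0\le(1+e_0)\Delta$. Hence $e_0\le2\Delta/M$.

Comparing (3.1) with (3.2) gives $|b_i-a_i|\le e_0+W\sum_{j<i}|b_j-a_j|$. Therefore $W\|b-a\|_1\le e_0(\Delta-1)$. For $z$ outside the sample, we conclude that $|g_S(z)-G(z)|\le e_0\Delta\le\zeta$. ■

The proof also shows that $\alpha_j\le1$ for all $j$. Hence the soft-margin SVM with the unnormalized kernel $Q$ and any box constraint of at least one returns the same predictor.

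## 4 Symmetric Similarity Functions Give Kernels

For a symmetric $K$ and a target $f$, let $K_f$ be the matrix with entries $f(x)f(x')K(x,x')$, and define
$$\mu(K,f)=\min_D\ D^\top K_fD,$$
where $D$ ranges over all distributions on $X$. Thus $\mu(K,f)>0$ says that $K_f$ is strictly copositive. This quantity describes goodness under all distributions. The second part of the next lemma adapts the proof of Theorem 20 of BBS.

**Lemma 6** *Let $K$ be symmetric and let $\mu=\mu(K,f)$.*

1. *If $K$ is $(\epsilon,\gamma,\tau)$-good for $f$, then $\mu\ge(1-\epsilon)\gamma$.*
2. *If $\mu\ge\gamma$, then $K$ is $(\epsilon,\gamma,\gamma^2\epsilon)$-good for $f$ for every $\epsilon\in(0,1]$.*

**Proof:** For the first part, let $D$ attain the minimum. By first-order optimality, $(K_fD)_{x'}=\mu$ for every $x'$ in the support of $D$. By symmetry, the function $g^*$ of Definition 1 then has $\mathbf E_D[f(x)g^*(x)]=\mu/\gamma$. Its hinge loss is at least $1-\mu/\gamma$, which proves the claim.

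For the second part, fix $D$ and put $\Gamma=1/(\gamma^2\epsilon)\ge1$. Let $w$ maximize $\sum_xw_x-\frac12w^\top K_fw$ subject to $0\le w_x\le\Gamma D(x)$. Write $s=\sum_xw_x$ and $y=K_fw$. First-order optimality, which does not require concavity, gives $w_x=\Gamma D(x)$ if $y_x<1$, and $w_x=0$ if $y_x>1$. Hence
$$0\le\Gamma\,\mathbf E_D[1-y_x]_+=\sum_xw_x(1-y_x)\le s-\gamma s^2\le\frac1{4\gamma}.$$
It follows that $s\le1/\gamma$ and $\mathbf E_D[1-y_x]_+\le\gamma\epsilon$. Also $s\ge1$, since otherwise every $y_x$ is below one, which forces $s=\Gamma\ge1$.

Declare $x$ reasonable with probability $w_x/(\Gamma D(x))$. Then $\Pr[R]=s/\Gamma\ge\gamma^2\epsilon$. Moreover $f(x)g^*(x)=cy_x$, where $c=1/(s\gamma)\in[1,1/\gamma]$. Since $[1-cy]_+\le c[1-y]_+$, the hinge loss is at most $\epsilon$. ■

**Theorem 7** *For every symmetric similarity function $K$ there is a positive definite kernel $Q$ on $X$ with the following property. For every target $f$ with $\mu(K,f)>0$, every distribution $D$ and every $m\ge1$, the SVM trained on $m$ examples has expected error at most*
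$$\frac{2}{\mu(K,f)\,(m+1)}.$$
*In particular, if $K$ is $(\epsilon,\gamma,\tau)$-good for $f$ with $\epsilon<1$, the expected error is at most $2/((1-\epsilon)\gamma(m+1))$.*

**Proof:** Give the points of $X$ distinct levels, in any order. Put $k(x,x')=K(x,x')$ when $\lambda(x)<\lambda(x')$. Choose $M$ by Theorem 5 with $\zeta=1/4$ and sample size $|X|$.

Fix any $Y\subseteq X$ labeled by $f$, and run the forward pass on $Y$. This is one pass of a passive-aggressive update (Crammer et al., 2006), and we analyze it in the manner of Novikoff (1962). Insert the activations one at a time into the quadratic form $a^\top K_fa$. If $a_i>0$, then $f(x_i)G(x_i)=1-a_i$, so the form increases by
$$2a_i(1-a_i)+a_i^2K(x_i,x_i)\le2a_i-a_i^2.$$
Writing $s=\sum_ia_i$ and $\mu=\mu(K,f)$, we obtain $\mu s^2\le2s-\sum_ia_i^2$. Therefore $\sum_ia_i^2\le1/\mu$.

Removing $x_i$ from $Y$ changes no earlier activation, so it does not change $G(x_i)$. If the SVM trained on $Y\setminus\{x_i\}$ errs at $x_i$, Theorem 5 gives $f(x_i)G(x_i)\le1/4$, and so $a_i\ge3/4$. There are at most $16/(9\mu)<2/\mu$ such points. Lemma 3 completes the proof. ■

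If $K$ is itself a kernel that separates $f$ on all of $X$ with margin $\gamma$, then $\mu(K,f)\ge\gamma^2$. Theorem 7 then recovers the classical rate $1/(\gamma^2(m+1))$ up to a factor of two.

## 5 General Similarity Functions Give Kernels

We now drop symmetry, and also allow $K$ to be good for a single distribution only.

**Theorem 8** *Given a similarity function $K$ and parameters $\gamma,\tau,\delta$, there are a sample size $m=\mathrm{poly}(1/\gamma,1/\tau,1/\delta)$ and a distribution over positive definite kernels on $X$ with the following property. The SVM trained on $m$ examples from $P$ has expected error at most $\epsilon+\delta$, over the kernel and the sample, in each of these cases:*

1. *$K$ is $(\epsilon,\gamma,\tau)$-good for $P$, and $D$ is $\delta/(10m^2)$-unconcentrated.*
2. *The labels are given by a target $f$ for which $K$ is $(\epsilon,\gamma,\tau)$-good, and $D$ is arbitrary.*

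The forward pass will minimize a smoothed hinge loss in rounds. In each round, one block of examples measures the gradient and another block converts it into an update. Sampling both examples and features in this way resembles the method of Dai et al. (2014). We first describe the parts of the construction that are shared with Section 6.

### 5.1 The descent

Put $\theta=\delta/10$. For a parameter $A\ge1$ chosen later, let
$$V=8A,\qquad \xi=\frac{\theta}{10A},\qquad h=\frac{\theta^2}{2V^2},\qquad T=\Big\lceil\frac{\ln(1/\theta)}h\Big\rceil.$$
Define
$$\chi(z)=\frac{[1-z]_+-[1-\theta-z]_+}{\theta}\in[0,1].$$
Given functions $v_1,\dots,v_T$ on $X$, set $g_0=0$ and $g_t=(1-h)g_{t-1}+hv_t$. The *residual* of round $t$ is $r_t(x,\ell)=\ell\,\chi(\ell g_{t-1}(x))$, and we write $\langle r_t,v\rangle=\mathbf E_P[r_t(x,\ell)v(x)]$.

The next lemma is the standard analysis of the method of Frank and Wolfe (1956); see also Zhang (2003).

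**Lemma 9** *Let $g^*$ have hinge loss at most $\epsilon$. Suppose that for every $t\le T$,*
$$\|v_t\|_\infty\le V\qquad\text{and}\qquad\langle r_t,v_t\rangle\ge\langle r_t,g^*\rangle-\theta. \tag{5.1}$$
*Then $\Pr_P[\ell g_T(x)\le\theta]\le\epsilon+5\theta$.*

**Proof:** Let $\Lambda(z)=\int_z^\infty\chi$ and $F(g)=\mathbf E[\Lambda(\ell g(x))]$. The function $\Lambda$ is convex, its derivative is $(1/\theta)$-Lipschitz, and $[1-\theta-z]_+\le\Lambda(z)\le[1-z]_+$. In particular $F(g^*)\le\epsilon$ and $F(0)\le1$.

Since $\|v_t-g_{t-1}\|_\infty\le2V$, smoothness gives
$$F(g_t)\le F(g_{t-1})-h\langle r_t,v_t-g_{t-1}\rangle+2h^2V^2/\theta.$$
The last term equals $h\theta$. Convexity gives $\langle r_t,g^*-g_{t-1}\rangle\ge F(g_{t-1})-F(g^*)$. Together with (5.1), these imply
$$F(g_t)-F(g^*)\le(1-h)\big(F(g_{t-1})-F(g^*)\big)+2h\theta.$$
Thus $F(g_T)\le\epsilon+3\theta$. The probability $p$ in the statement satisfies $(1-2\theta)p\le F(g_T)$, so $p\le\epsilon+5\theta$. ■

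### 5.2 The network

Each point $z$ consists of an instance $x$ and a *tag*. The tag specifies a sign $\sigma\in\{-1,1\}$ and a role: *probe* of round $t$, *landmark* of round $t$, or *query*. Levels increase through the probes of round 1, the landmarks of round 1, the probes of round 2, and so on, with queries last. The probes of one round form a *block*, as do the landmarks of one round.

Let $\omega(z)=1/(1-\theta)$ if $z$ is a probe with $\sigma=-1$, and $\omega(z)=1$ otherwise. The weights depend on a nominal block size $N$ and on two functions $\mathrm{in}(\cdot)$ and $\mathrm{out}(\cdot)$ on landmarks, all chosen later.

- From a probe $z$ to a landmark $z'$ of the same round,
$$k(z,z')=\mathrm{in}(z')\,\frac{2\sigma(z)}{\theta\,\omega(z)N}\,K(x,x').$$
- From a landmark $z$ of round $s$ to a probe $z'$ of round $t+1>s$, or to a query $z'$ with $t=T$,
$$k(z,z')=\omega(z')\,h(1-h)^{t-s}\,\mathrm{out}(z)\,K(x',x).$$

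All weights not specified are zero. In terms of the forward pass, define
$$v_t=\sum_{j\text{ landmark of round }t}a_j\ell_j\,\mathrm{out}(z_j)K(\cdot,x_j). \tag{5.2}$$
Then $G(z)=\omega(z)g_{t-1}(x)$ at a probe of round $t$, and $G(z)=g_T(x)$ at a query.

The probes of round $t$ contribute $\mathrm{in}(z')\,\hat c_t(x')$ to $G$ at a landmark $z'$ of that round, where
$$\hat c_t(x')=\frac1N\sum_{i\text{ probe of round }t}\rho_iK(x_i,x'),\qquad \rho_i=\frac{2\sigma_i\ell_ia_i}{\theta\,\omega(z_i)}.$$
The ratio $a_i/\omega(z_i)$ equals $[1-\ell_ig_{t-1}(x_i)]_+$ if $\sigma_i=1$, and $[1-\theta-\ell_ig_{t-1}(x_i)]_+$ if $\sigma_i=-1$. The mean of $\rho_i$ over a uniform sign is therefore $r_t(x_i,\ell_i)$. So $\hat c_t$ estimates
$$c_t(x')=\langle r_t,K(\cdot,x')\rangle\in[-1,1].$$
If (5.1) held in the earlier rounds, then $\|g_{t-1}\|_\infty\le V$ and $|\rho_i|\le H:=4V/\theta$. We also note that Definition 1 gives
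$$\langle r_t,g^*\rangle=\frac1\gamma\,\mathbf E[\ell'c_t(x')\mid R(x')]. \tag{5.3}$$

For $\kappa\in[\theta,1]$, call a block *$\kappa$-balanced* if its size is within a factor $1\pm\xi/2$ of $\kappa N$. Such a block has at most $2N$ members. Suppose its members carry i.i.d. variables of magnitude at most $H$, with mean $\nu\in[-1,1]$. By Hoeffding's inequality, their sum $\Sigma$ satisfies
$$\Pr\big[|\Sigma/N-\kappa\nu|>\xi\big]\le p_0:=2\exp\!\Big(-\frac{N\xi^2}{16H^2}\Big). \tag{5.4}$$
By the Chernoff bound, a block whose size is binomial with mean $\kappa N$ fails to be $\kappa$-balanced with probability at most $p_1:=2\exp(-\theta\xi^2N/12)$.

### 5.3 Proof of Theorem 8

Take
$$A=\frac1{\theta^3\gamma^2\tau},\qquad \mathrm{in}(z)=-\frac{\sigma(z)}2,\qquad \mathrm{out}(z)=\frac{2A\sigma(z)}N.$$
Choose $N$, polynomial in the parameters, so that $T(2N+1)p_0\le\theta$ and $2Tp_1\le\theta$. Let $m=\lceil(4TN+1)^2/\theta^2\rceil$.

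Give each $x\in X$ an independent random tag. The sign is uniform, each of the $2T$ blocks has probability $N/m$, and the remaining probability goes to the query role. A point is thus a query with probability at least $1-\theta$. The tags define a layered kernel on $X$, whose scale we choose by Theorem 5 with $\zeta=\theta$.

*Claim.* Fix $\kappa\in[\theta,1]$ and $\kappa$-balanced sizes for all blocks. Fill the blocks with independent examples from a distribution for which $K$ is $(\epsilon,\gamma,\tau)$-good, and with independent uniform signs. Then a further independent example satisfies $\ell g_T(x)\le\theta$ with probability at most $\epsilon+6\theta$.

To prove the claim, condition on the rounds before $t$ and suppose (5.1) held in all of them. This fixes $c_t$. Write $\|c_t\|^2$ for the mean of $c_t^2$ under the distribution.

Apply (5.4) to the probes once for each landmark, and once more to the landmark block. Except with probability $(2N+1)p_0$, every landmark satisfies $|\hat c_t(x_j)-\kappa c_t(x_j)|\le\xi$, and
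$$\frac1N\sum_j\big(\kappa c_t(x_j)^2+2\sigma_j\ell_jc_t(x_j)\big)\ge\kappa^2\|c_t\|^2-\xi.$$
On this event $|\hat c_t(x_j)|\le2$, so $a_j=1+\ell_j\sigma_j\hat c_t(x_j)/2$. Equation (5.2) becomes
$$v_t=\frac AN\sum_j\big(\hat c_t(x_j)+2\sigma_j\ell_j\big)K(\cdot,x_j).$$
Hence $\|v_t\|_\infty\le8A=V$ and
$$\langle r_t,v_t\rangle\ge A\kappa^2\|c_t\|^2-3A\xi.$$
On the other hand, (5.3) and the Cauchy–Schwarz inequality give
$$\langle r_t,g^*\rangle\le\frac{\|c_t\|}{\gamma\sqrt\tau}\le A\kappa^2\|c_t\|^2+\frac1{4A\kappa^2\gamma^2\tau}\le A\kappa^2\|c_t\|^2+\frac\theta4.$$
Since $3A\xi+\theta/4<\theta$, condition (5.1) holds in round $t$. All rounds succeed with probability at least $1-\theta$, and Lemma 9 proves the claim.

In case 1, the $m$ training points and the test point are distinct except with probability $\theta$. We may therefore couple their tags with tags drawn independently for each example. All blocks are 1-balanced except with probability $\theta$, and the test point is a query except with probability $\theta$. By Theorem 5, the SVM is correct at an unseen query with $\ell g_T(x)>\theta$. The expected error is at most $\epsilon+9\theta$.

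In case 2, we use Lemma 3. Condition on $Y$ and write $|Y|=n+1$. If $n<\theta m$, the quantity in Lemma 3 is at most $2\theta$. Otherwise put $\kappa=n/m$. It suffices to bound the probability that the SVM trained on $Y\setminus\{x\}$ errs at a uniformly random $x\in Y$.

Except with probability $2\theta$, all blocks are $\kappa$-balanced and $x$ is a query. Given the block sizes, the block members and $x$ form a uniform sample without replacement from $Y$, of size at most $4TN+1$. Its total variation distance from a sample with replacement is at most $(4TN+1)^2/n\le\theta$. The function $g_T$ depends only on the block members and their tags. Since $K$ is good for the uniform distribution on $Y$, the claim applies, and the error probability is again at most $\epsilon+9\theta$. ■

An entry of this kernel requires at most one evaluation of $K$. For rational parameters, the remaining factors have $\mathrm{poly}(m,\log|X|)$ bits. The proof involves only $m+1$ points at a time, so $(m+1)$-wise independent tags suffice.

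## 6 Learning with Unlabeled Data

The labels of the landmarks played no useful part in Section 5. If we set them all to $+1$, we know the direction in which each landmark acts, and we can make the landmarks of a round inhibit one another. The SVM then selects features greedily.

In this section tags are attached to examples, so the kernel is defined on $X\times\mathcal T$ for a finite tag set $\mathcal T$. Labeled examples draw their tags independently from one fixed distribution, and unlabeled examples from another. Test points receive a fixed tag.

**Theorem 10** *Given a similarity function $K$ and parameters $\gamma,\tau,\delta$, there are such a tagging scheme and a positive definite kernel on $X\times\mathcal T$ with the following property. Let $K$ be $(\epsilon,\gamma,\tau)$-good for $P$. Train the SVM on*
$$m=\mathrm{poly}(1/\gamma,1/\delta)\cdot\log(2/\tau)$$
*labeled examples, together with $u=\mathrm{poly}(1/\gamma,1/\delta)/\tau$ unlabeled examples that are all given the label $+1$. Then its expected error is at most $\epsilon+\delta$.*

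**Proof:** We use the network of Section 5.2 with
$$A=\frac1{\theta\gamma^2},\qquad \mathrm{in}(z)=-\frac{\sigma(z)}\xi,\qquad \mathrm{out}(z)=A\xi\,\sigma(z).$$
Let $U=\lceil12\ln(2T/\theta)/(\tau\xi)\rceil$. Choose $N=O(H^2\xi^{-2}\log(TU/\theta))$ so that $2TUp_0\le\theta$ and $Tp_1\le\theta$. Put $m=TN$ and $u=TU$; these have the stated form.

Labeled examples are probes, unlabeled examples are landmarks, and the test point is a query. Each training example receives a uniform round, a uniform sign, and a uniform serial number from a range of size $\lceil(m+u)^2/\theta\rceil$. Within each landmark block, levels increase with the serial number. We add a weight $k(z,z')=1$ from each landmark to every later landmark of the same round. The scale is chosen by Theorem 5 with $\zeta=\theta$ and sample size $m+u$.

Except with probability $3\theta$, the serial numbers are distinct, all probe blocks are 1-balanced, and all landmark blocks have between $U/2$ and $2U$ members. Condition on rounds and serial numbers for which this holds.

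Suppose (5.1) held before round $t$, and let $\nu=\mathbf E[\ell'c_t(x')\mid R(x')]$. We need two events in round $t$.

The first is that $|\hat c_t(x_j)-c_t(x_j)|\le\xi$ for every landmark. By (5.4), it fails with probability at most $2Up_0\le\theta/T$.

The second is that some landmark has $\sigma_jc_t(x_j)\ge\nu-\xi$. A variable in $[-1,1]$ with mean $\nu$ is at least $\nu-\xi$ with probability at least $\xi/3$. A landmark is reasonable with probability at least $\tau$, and independently its sign equals its hidden label with probability $1/2$. So each landmark qualifies with probability at least $\tau\xi/6$. The second event therefore fails with probability at most $\exp(-U\tau\xi/12)\le\theta/T$.

Assume both events hold, and list the landmarks of the round in order of level. Put $b_j=\xi a_j$ and $y_j=\xi+\sigma_j\hat c_t(x_j)$. The forward pass gives
$$b_j=\Big[y_j-\sum_{i<j}b_i\Big]_+,\qquad\text{so}\qquad B_j:=\sum_{i\le j}b_i=\max(0,y_1,\dots,y_j).$$
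Let $B$ be the final partial sum. Since $\sigma_jc_t(x_j)\le y_j\le\sigma_jc_t(x_j)+2\xi$, we have $\nu-\xi\le B\le2$. Whenever $b_j>0$ we have $y_j=B_j$, and so
$$\sum_jb_jy_j=\sum_j(B_j-B_{j-1})B_j\ge B^2/2.$$

By (5.2), $v_t=A\sum_jb_j\sigma_jK(\cdot,x_j)$. Thus $\|v_t\|_\infty\le2A\le V$ and
$$\langle r_t,v_t\rangle\ge A\sum_jb_j(y_j-2\xi)\ge AB^2/2-4A\xi.$$
By (5.3), and since $1/\gamma\le A$,
$$\langle r_t,g^*\rangle=\frac\nu\gamma\le\frac{B+\xi}\gamma\le\frac{AB^2}2+\frac1{2A\gamma^2}+A\xi.$$
The two bounds differ by $\theta/2+5A\xi=\theta$, so (5.1) holds in round $t$.

The total failure probability is at most $5\theta$. Lemma 9 and Theorem 5 now bound the expected error by $\epsilon+10\theta=\epsilon+\delta$. ■

Theorem 14 of BBS states that for a finite class $C$ and a $1/|C|$-unconcentrated distribution $D$, a single similarity function is $(0,1,1/(2|C|))$-good under $D$ for every target in $C$. We obtain:

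**Corollary 11** *For every such $C$ and $D$ and every $\delta$, there is a kernel on tagged examples with which the SVM learns every target in $C$ to expected error $\delta$. It uses $\mathrm{poly}(1/\delta)\log(2|C|)$ labeled examples and $\mathrm{poly}(1/\delta)\,|C|$ unlabeled examples with dummy labels.*

This includes the parity functions, for which BBS rule out a kernel of margin $8/\sqrt{|C|}$ at hinge loss $1/2$.

## 7 Separation Results

We first show that the translations above could not have been obtained from a data-independent kernel of large margin or low dimension. The geometry we use is that of Wenger (1991). Counting sign patterns on a random part of an incidence structure follows Alon, Moran and Yehudayoff (2016), and the passage from margin to dimension follows Ben-David, Eiron and Simon (2002).

**Theorem 12** *Let $q\ge200$ be prime and let $d=\lfloor q/200\rfloor$. There are a set $X$ of size $q^3$ and a class $C$ on $X$ with the following properties.*

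1. *One symmetric similarity function is $(\epsilon,1/57,\epsilon/57^2)$-good for every $f\in C$ and every $\epsilon\in(0,1]$.*
2. *With one fixed kernel, the SVM has expected error at most $114/(m+1)$ for every $f\in C$, every $D$ and every $m\ge1$.*
3. *For every distribution over maps $\psi:X\to\mathbb R^d$, there are $f\in C$ and $D$ for which the best linear predictor over $\psi$ has expected error at least $1/4$.*
4. *For every distribution over maps $\phi$ from $X$ into the unit ball of a Hilbert space, there are $f\in C$ and $D$ for which the best unit-norm predictor violates margin $4/\sqrt d$ on expected mass at least $1/8$.*

**Proof:** Let $X=\mathbb F_q^3$ and $n=q^3$. By a *line* we mean an affine line with direction $(1,t,t^2)$ for some $t\in\mathbb F_q$. There are $n$ lines, each with $q$ points. Any three distinct directions are linearly independent, so no three lines form a triangle.

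For each line $L$ we will choose a subset $S_L\subseteq L$. Let $f_L$ be $+1$ on $S_L$ and $-1$ elsewhere, and let $C=\{f_L\}$. Call two distinct points *adjacent* if they lie in a common $S_L$. Define
$$K(x,x')=\tfrac16\big(1+\mathbf 1[x,x'\text{ adjacent}]+5\cdot\mathbf 1[x=x']\big).$$

The positive points of $f_L$ are pairwise adjacent. A negative point on $L$ is adjacent to none of them, because two points determine at most one line. A point off $L$ is adjacent to at most one of them, because there are no triangles.

Take any $D$. Let $s$ be its mass on the negative points, and let $p$ be the largest mass of a positive point (zero if there is none). The constant term of $6K$ contributes $(1-2s)^2$ to $6D^\top K_{f_L}D$. In the other two terms, positive pairs contribute at least $(1-s)^2+4p^2$, mixed pairs at least $-2sp$, and negative pairs at least zero. Since $4p^2-2sp\ge-s^2/4$,
$$6\,D^\top K_{f_L}D\ \ge\ (1-2s)^2+(1-s)^2-\frac{s^2}4\ =\ 2-6s+\frac{19}4s^2\ \ge\ \frac2{19}.$$
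So $\mu(K,f_L)\ge1/57$, whatever subsets are chosen. Parts 1 and 2 follow from Lemma 6 and Theorem 7.

Now choose the subsets $S_L$ independently and uniformly. The labels on the $I=nq$ pairs $(L,x)$ with $x\in L$ are then independent uniform signs.

Warren (1968) proved that $I\ge v$ quadratic polynomials in $v$ real variables take at most $(8eI/v)^v$ sign patterns without zeros. Apply this to the polynomials $\langle w_L,\psi(x)\rangle$, with $v=2nd$. The number of patterns is at most $(4eq/d)^{2nd}\le e^{0.08I}$. A fixed pattern agrees with at least three quarters of the labels with probability at most $e^{-I/8}$.

We can therefore fix the subsets so that no pattern achieves this agreement. Zeros do not help, since they count as errors and a small perturbation removes them while keeping the other signs. For every $\psi$, the best error for $f_L$ under the uniform distribution on $L$ is thus at least $1/4$ on average over $L$. Averaging over $\psi$ gives part 3.

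For part 4, fix $\phi$ and unit vectors $\beta_L$. Project them onto $d$ independent standard Gaussian vectors in their span, obtaining $\psi(x)$ and $w_L$. The variable $\langle w_L,\psi(x)\rangle/d$ has mean $\langle\beta_L,\phi(x)\rangle$ and variance at most $2/d$. By Chebyshev's inequality, a point with margin at least $4/\sqrt d$ is misclassified after projection with probability at most $1/8$. The rate of margin violations, averaged over $L$, is therefore at least $1/4-1/8$. Averaging over $\phi$ finishes the proof. ■

Our last result shows that the sample size in Theorem 8 must grow polynomially with $1/\tau$. It also shows that in Theorem 10 the unlabeled examples must enter the hypothesis itself. It is a simple classification analogue of the span lower bounds of Warmuth and Vishwanathan (2005).

**Theorem 13** *Let $n\ge200$, let $D$ be uniform on $\{-1,1\}^n$, and let $C$ consist of the $n$ coordinate functions. One similarity function is $(0,1,1/(2n))$-good under $D$ for all targets in $C$. Consider any method that outputs $\sum_{j\le m}\alpha_jQ(z_j,\cdot)$, where $Q$ and the points $z_j$ may depend on unlabeled data but not on labels. If $1\le m\le n/200$, the method has expected error at least $1/4$ for some target in $C$.*

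**Proof:** The first statement is Theorem 14 of BBS. For the second, condition on $Q$, on all the training instances and tags, and on the coins of the method. The output for target $i$ is then $\langle w_i,\psi(\cdot)\rangle$, where $\psi=(Q(z_j,\cdot))_{j\le m}$ is the same for all $i$. We may assume $w_i\ne0$, since the zero predictor always errs.

The $n$ hyperplanes orthogonal to the $w_i$ divide $\mathbb R^m$ into at most $(en/m)^m\le e^{0.032n}$ cells. Every value of $\psi$ lies in the closure of a cell. So if a test instance $x$ is classified correctly for at least $2n/3$ targets, then $x$ agrees with the sign vector of some cell in at least $2n/3$ coordinates. By Hoeffding's inequality, this has probability at most $e^{0.032n-n/18}<1/4$. The error averaged over the targets is thus at least $\frac34\cdot\frac13=\frac14$. ■

## 8 Conclusions

Good similarity functions are more general than large-margin kernels, and Theorem 12 shows that this remains so over all distributions, with constant parameters, and under margin violations. For the SVM itself the picture is different. Under the conditions of Theorem 8, a kernel chosen without data matches the hinge-loss guarantee of a similarity function with polynomially many examples. With tagged unlabeled examples in its training set, the SVM also matches the logarithmic dependence of the labeled sample size on $1/\tau$.

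Our kernels have an enormous range of scales, and the one in Theorem 7 uses a separate scale for every point of $X$. It would be interesting to know how few scales suffice, and whether the exponents in Theorems 8 and 10 can be brought down to those of the $L_1$ rule.

We have not settled the question of BBS about margin violations for an arbitrary class of pairwise uncorrelated functions. The lower bound in Theorem 12 is for a different class, and lets the distribution depend on the target. For the case of parities, see the recent work on inner product in arXiv:2612.35214.
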